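# The Consensus Radius of Decentralized Landing on the Stiefel Manifold Is Θ(1/log r)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized methods on the Stiefel manifold $\mathrm{St}(p,r)$ are usually analyzed in small Frobenius neighborhoods of consensus, which become restrictive as the matrices or the network grow. We determine the order of the largest spectral-norm neighborhood that works on every network. If feasible local matrices start within $c/\log(2r)$ of a common feasible point, the penalty-only scheme of PLADOS follows linear gossip up to a quadratic error and converges on the time scale of linear gossip. The logarithm is necessary. For $p\ge2r$ and large $r$, nodes that start within $C/\log r$ of a common point can fail to converge, or can agree on a matrix with reversed columns. The proofs use a matrix Carleson embedding and an explicit resonance in repeated polar averaging. As a consequence, PLADOS attains the Euclidean rate of decentralized SGD, up to logarithms and with absolute constants, when gradients are bounded only in spectral norm.

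## 1 Introduction

In decentralized principal component analysis, matrix completion and orthogonal fine-tuning, $n$ nodes exchange matrices with their neighbors in order to solve

$$\min_{X\in\mathrm{St}(p,r)}f(X):=\frac1n\sum_{i=1}^nf_i(X),\qquad \mathrm{St}(p,r):=\{X\in\mathbb R^{p\times r}:X^\top X=I_r\}.\tag{1}$$

Landing methods replace orthonormalization by matrix products (Ablin and Peyré, 2022), which matters most when $r$ is large. The PLADOS algorithm of Li and Hu (2026) performs one landing step, one communication round and one stochastic gradient step per iteration.

Its analysis requires the Frobenius disagreement of the entire network to be at most of the order of the spectral gap. A single copy of the manifold, however, has Frobenius diameter $2\sqrt r$. No argument based on Frobenius balls can close this gap. To see this, replace one column of a feasible $Q$ by $v$ at one node and by $-v$ at another, where $v$ is a unit vector orthogonal to $Q$. Both matrices are at Frobenius distance $\sqrt2$ from $Q$, and their average has a zero column that landing never repairs.

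A small spectral-norm ball excludes this example while allowing all $r$ columns to disagree at once. We therefore ask: is there a spectral radius, independent of the network and of the dimensions, within which gossip and landing always succeed? We show that the dependence on the network can be removed completely, and that the dependence on the dimension is exactly logarithmic.

### 1.1 Related Work

**Local consensus on manifolds.** Tron et al. (2013) studied consensus under conditions on geodesic distances. Chen et al. (2021) proved linear convergence on the Stiefel manifold in two Frobenius neighborhoods, the larger of which requires several communication rounds per iteration. They identified invariance of the region as the obstacle to a network-independent guarantee. Hu and Deng (2024) and Li and Hu (2026) use a single round, in a tube that shrinks with the spectral gap. Table 1 compares these regions with ours.

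**Almost-global synchronization.** For $p\ge r+2$, the consensus gradient flow converges to consensus from almost every initialization (McRae and Boumal, 2024, extending Markdahl et al., 2020). Thunberg and Sidorenko (2026) treat a discrete scheme on the sphere. These results do not bound the time to consensus or locate the limit. Both are needed once gradient steps perturb the dynamics.

**Matrix-valued harmonic analysis.** The matrix Carleson embedding loses a logarithm of the dimension (Katz, 1997; Nazarov et al., 1997), and this loss is optimal (Nazarov et al., 2002). Lemma 3.1 adapts the Bellman-function method of Nazarov et al. to processes with drift. It replaces analytic continuation by extrapolation from Chebyshev nodes, as in Low et al. (2019). Our counterexample borrows from Mei (2006) the idea of averaging out signs one at a time to produce a triangular truncation. Following a manifold-valued heat flow along a random walk is a standard device for harmonic maps (Kendall, 1990).

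*Table 1: Regions of guaranteed linear convergence, for $p\ge2r$ and $n\ge2$. Here $d$ is the Frobenius distance of the stacked matrices to feasible consensus. Every feasible stack has $d\le\sqrt{2nr}$.*

| Result | Norm | Rounds per iteration | Largest $d$ covered |
|---|---|---|---|
| Chen et al. (2021), larger region | Frobenius | several | $O(\sqrt n)$ |
| Hu and Deng (2024) | Frobenius | one | $O(1-\sigma_2)$ |
| Li and Hu (2026) | Frobenius | one | $O(1-\sigma_2)$ |
| **This paper** | spectral | one | $\Theta(\sqrt{nr}/\log(2r))$ |

### 1.2 Contributions

- **A network-independent region.** In a spectral ball of radius $c/\log(2r)$, the penalty-only scheme tracks linear gossip for all time and converges linearly. This includes directed and time-varying networks.
- **A matching obstruction.** For $p\ge2r$, convergence can fail at radius $C/\log r$ on a fixed symmetric network. The cause is geometric: repeated polar midpoints of nearly equal matrices can reverse a column.
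- **A nearly dimension-free stochastic rate.** PLADOS, without modification, has the Euclidean rate with explicit network dependence. The dimension enters only through a factor $\log^2(2r)$ in the $1/K$ term. For a fixed gap, the sufficient horizon for linear speedup falls from order $n^5$ to order $n^3$, up to logarithms.

## 2 Problem Formulation and PLADOS

We write $\|\cdot\|$ for the spectral norm and set $\ell=\log(2r)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Let

$$P_{\mathrm{St}}(Y)=Y(Y^\top Y)^{-1/2},\qquad P_XU=U-X\,\mathrm{sym}(X^\top U),\qquad \mathrm{sym}(A)=\tfrac12(A+A^\top).$$

At a feasible point, $\mathrm{grad}f(X)=P_X\nabla f(X)$. A stack $\mathbf X=(X_1,\dots,X_n)$ has average $\widehat X$ and projected average $\bar X=P_{\mathrm{St}}(\widehat X)$. Its Frobenius distance to $\mathcal C=\{\mathbf 1\otimes Q:Q\in\mathrm{St}(p,r)\}$ is $d(\mathbf X)$. An $n\times n$ matrix acts on stacks by combining their blocks.

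### 2.1 Assumptions

The first two assumptions are used only in Section 3.3.

**Assumption 2.1 (Objective and oracle).** Each $f_i$ is $C^1$ near $\mathcal T=\{X:\|I-X^\top X\|\le1/2\}$. On $\mathcal T$,

$$\|\nabla f_i(X)-\nabla f_i(Y)\|_F\le L\|X-Y\|_F,\qquad\|\nabla f_i(X)\|\le L.$$

Given the past, the batch gradients $g_{i,k}$ at points $X_{i,k}\in\mathcal T$ are unbiased, independent across nodes, and satisfy $\|g_{i,k}\|\le L$. The directions $S_{i,k}=P_{X_{i,k}}g_{i,k}$ have conditional variance at most $\sigma^2/b$ in Frobenius norm.

The bound on $g_{i,k}$ is spectral, so its Frobenius norm may be as large as $L\sqrt r$.

**Assumption 2.2 (Heterogeneity).** On $\mathrm{St}(p,r)$, we have $\frac1n\sum_i\|\nabla f_i(X)-\nabla f(X)\|_F^2\le\xi^2$.

**Assumption 2.3 (Network).** The matrix $W$ is symmetric and doubly stochastic, with $\sigma_2:=\|W-\mathbf 1\mathbf 1^\top/n\|<1$.

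### 2.2 The iteration

The landing map is $\phi(X)=X+\frac13X(I-X^\top X)$, and $\Phi$ applies it to every block. We consider

$$\mathbf X_{t+1}=W_t\Phi(\mathbf X_t)+\mathbf Z_t,\tag{2}$$

where each $W_t$ is nonnegative and row stochastic. PLADOS is the case $W_t=W$ and $\mathbf Z_t=-\alpha\mathbf S_t$. Its *penalty-only scheme* has $\mathbf Z_t=0$. Disagreement and infeasibility are measured by

$$\omega_t=\max_{i,j}\|X_{i,t}-X_{j,t}\|,\qquad E_{i,t}=I-X_{i,t}^\top X_{i,t},\qquad e_t=\max_i\|E_{i,t}\|.$$

An integer $\tau\ge3$ is a *mixing time* if, for every $t$, any two rows of $W_{t+\tau-1}\cdots W_t$ are within $1/4$ in $\ell_1$ norm. Under Assumption 2.3 we take

$$\tau=\left\lceil\frac{\log(8\sqrt n)}{1-\sigma_2}\right\rceil.\tag{3}$$

This is a mixing time because each row of $W^\tau$ is within $\sqrt n\,\sigma_2^\tau\le1/8$ of the uniform distribution.

The *consensus radius* $\delta^\star(p,r)$ is the supremum of the $\delta\in[0,2]$ with the following property. For every $n$, every $W$ satisfying Assumption 2.3 and every $Q\in\mathrm{St}(p,r)$, the penalty-only scheme converges to a point of $\mathcal C$ from all feasible stacks with $\max_i\|X_{i,0}-Q\|\le\delta$.

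## 3 Convergence Analysis

We first compare landing with linear gossip, then show that the resulting radius is optimal, and finally add stochastic gradients. The proofs for the three subsections are in Appendices A, B and C.

### 3.1 Penalty-only scheme and its linear convergence

When $\|X\|\le1$, landing adds $X\Lambda$ with $\Lambda\succeq0$. The part $Q\Lambda$ is normal at $Q$, and positivity controls its accumulation. The difficulty is to sum the terms $(X-Q)\Lambda$ over an unlimited number of steps when the factors do not commute. The following lemma does this.

**Lemma 3.1 (Carleson embedding with drift).** Let $\Lambda_{j,t}\succeq0$ be $r\times r$ matrices and let $x_{j,t},g_{j,t},z_{j,t}\in\mathbb R^r$ satisfy

$$N_0=0,\qquad N_{t+1}=W_t(N_t+\Lambda_t),\qquad x_{t+1}=W_t(x_t+\Lambda_tg_t)+z_t,$$

with products taken nodewise. Suppose that $N_{j,t}+\Lambda_{j,t}\preceq\lambda I$ and $|x_{j,t}|\le a$ for all $j$ and $t<T$, and that $\sum_t\max_j|z_{j,t}|\le a$. Fix a node $i$ and set

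$$\pi_{j,t}=(W_{T-1}\cdots W_t)_{ij},\qquad\|x\|_\Lambda^2=\sum_{t<T}\sum_j\pi_{j,t}\,x_{j,t}^\top\Lambda_{j,t}x_{j,t}.$$

Then $\|x\|_\Lambda\le C\ell\sqrt\lambda\,a+C\ell^2\lambda\|g\|_\Lambda$.

This gives a comparison that needs no connectivity assumption.

**Theorem 3.2 (Landing tracks linear gossip).** There is an absolute $c_0>0$ such that, if $Q\in\mathrm{St}(p,r)$ and

$$\beta:=\max_i\|X_{i,0}-Q\|^2+e_0+\sum_t\max_i\|Z_{i,t}\|\le c_0/\ell^2,$$

then the iterates of (2) satisfy

$$\|X_{i,t}-(W_{t-1}\cdots W_0\mathbf X_0)_i\|\le13\beta\qquad\text{for all }i,t.$$

Restarting the comparison after each mixing time yields convergence and robustness to persistent perturbations.

**Theorem 3.3 (Linear convergence).** Let $\tau$ be a mixing time and $Q\in\mathrm{St}(p,r)$. Suppose that $\|X_{i,0}-Q\|\le\delta$ and $\|Z_{i,t}\|\le\zeta$ for all $i,t$, and that $\delta^2+e_0+\tau\zeta\le c/\ell^2$. Then

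$$\omega_t+e_t\le C\big(2^{-t/\tau}\delta+\tau\zeta\big).$$

If $\zeta=0$, all nodes converge to one matrix $Q_\infty\in\mathrm{St}(p,r)$, and $\|Q_\infty-Q\|\le\delta+13(\delta^2+e_0)$.

### 3.2 Sharpness of the radius

The obstruction is simplest over $\mathbb C$. Replacing each entry $a+\mathrm ib$ by $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$ preserves products, adjoints and spectral norms. Complex examples are therefore real examples of twice the size. A *symmetry* is either complex conjugation or a map $Y\mapsto AYB$ with $A,B$ real orthogonal. Symmetries commute with $\phi$, with $P_{\mathrm{St}}$ and with averaging.

**Lemma 3.4 (Polar midpoints can reverse a column).** For every large $m$, there are complex matrices $X,Q$ with orthonormal columns and $O(m\log^2m)$ rows, and commuting involutive symmetries $\iota_1,\dots,\iota_h$, with the following properties.

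1. $\|X-Q\|\le C/\log m$.
2. Every $\iota_j$ fixes $Q$. Any matrix with orthonormal columns fixed by all $\iota_j$ has first column $\pm q_0$, where $q_0$ is the first column of $Q$.
3. The recursion $X^{(0)}=X$, $X^{(j)}=P_{\mathrm{St}}(X^{(j-1)}+\iota_jX^{(j-1)})$ is well defined, and $X^{(h)}$ has first column $-q_0$.

The lemma does not involve the landing map, so the same reversal occurs when nodes average in pairs and project exactly. A fixed network can carry out these midpoints by separating time scales.

**Lemma 3.5 (Weak coupling).** Let $W$ satisfy Assumption 2.3. Suppose the penalty-only scheme converges from $\mathbf X$ and $\mathbf Y$ to $\mathbf 1\otimes A$ and $\mathbf 1\otimes B$ in $\mathcal C$, where $A+B$ has full column rank. For all small $w>0$, the scheme with weights

$$\begin{pmatrix}1-w&w\\w&1-w\end{pmatrix}\otimes W$$

converges from $(\mathbf X,\mathbf Y)$ to a point of $\mathcal C$. Its consensus value tends to $P_{\mathrm{St}}(A+B)$ as $w\to0$.

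**Theorem 3.6 (Failure beyond the logarithmic radius).** Let $r'=\min\{r,p-r\}$ exceed an absolute constant. There are a network satisfying Assumption 2.3, a point $Q\in\mathrm{St}(p,r)$, and two feasible initial stacks with $\max_i\|X_{i,0}-Q\|\le C/\log r'$, such that the penalty-only scheme behaves as follows.

1. From the first stack it converges to $\mathbf 1\otimes Q_\infty\in\mathcal C$ with $\|Q_\infty-Q\|=2$.
2. From the second stack it satisfies $\inf_td(\mathbf X_t)>0$.

Together with Theorem 3.3, this gives our main result.

**Corollary 3.7 (Consensus radius).** For all $p\ge r$,

$$\frac{c}{\log(2r)}\le\delta^\star(p,r)\le\frac{C}{\log(2+\min\{r,p-r\})}.$$

In particular, $\delta^\star(p,r)=\Theta(1/\log(2r))$ whenever $p\ge2r$.

### 3.3 Error accumulation and rates

Theorem 3.3 confines PLADOS to a spectral tube. Frobenius disagreement can be large there, so we control the landing drift in nuclear norm.

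**Theorem 3.8 (Stochastic bound).** Let Assumptions 2.1–2.3 hold, with $\tau$ as in (3). Start all nodes at $X_0\in\mathrm{St}(p,r)$, and put $\Delta=f(X_0)-\min_{\mathrm{St}}f$ and $s^2=\sigma^2/b+\tau\xi^2$. For a constant stepsize $0<\alpha\le c/(L\tau\ell^2)$, PLADOS satisfies

$$\frac1K\sum_{k<K}\mathbb E\Big[\|\mathrm{grad}f(\bar X_k)\|_F^2+\frac{L^2}nd(\mathbf X_k)^2\Big]\le C\Big(\frac{\Delta}{\alpha K}+\frac{L\alpha\sigma^2}{nb}+L^2\alpha^2\tau s^2\Big).\tag{4}$$

**Corollary 3.9 (Linear speedup).** Let $\Delta>0$, and let $\alpha$ be the smallest of $c/(L\tau\ell^2)$, $(nb\Delta/(L\sigma^2K))^{1/2}$ and $(\Delta/(L^2\tau s^2K))^{1/3}$. Then the left side of (4) is at most

$$C\left(\sqrt{\frac{L\Delta\sigma^2}{nbK}}+\Big(\frac{L\Delta s\sqrt\tau}{K}\Big)^{2/3}+\frac{L\Delta\tau\log^2(2r)}{K}\right).$$

This is the Euclidean bound of Koloskova et al. (2020), apart from the factor $\log n$ inside $\tau$ and the factor $\log^2(2r)$ in the last term. For fixed $L,\Delta,\xi,b$ and $\sigma>0$, the first term dominates once $K\gtrsim n^3\tau^4+n\tau^2\ell^4$.

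## 4 Conclusion

For $p\ge2r$, gossip with landing behaves like linear gossip on every network up to spectral radius of order $1/\log r$, and can fail beyond it. The same estimate gives PLADOS a stochastic rate with essentially no dependence on the matrix dimensions.

The counterexample is a worst case: its network has exponentially many nodes and widely separated weights. We do not determine the radius when $p-r$ is smaller than every power of $r$. We also do not show that the logarithms in the stepsize cap are necessary.

## References

- P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.
- S. Chen, A. Garcia, M. Hong and S. Shahrampour. On the local linear rate of consensus on the Stiefel manifold. arXiv:2101.09346, 2021.
- J. Hu and K. Deng. Improving the communication in decentralized manifold optimization through single-step consensus and compression. arXiv:2407.08904, 2024.
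- N. H. Katz. Matrix valued paraproducts. *J. Fourier Anal. Appl.*, 1997.
- W. S. Kendall. Probability, convexity, and harmonic maps with small image I. *Proc. London Math. Soc.*, 1990.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- S. Li and J. Hu. PLADOS: A parameter-free landing algorithm for decentralized optimization on the Stiefel manifold. arXiv:2610.07750, 2026.
- G. H. Low, V. Kliuchnikov and N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679, 2019.
- J. Markdahl, J. Thunberg and J. Gonçalves. High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally. *Automatica*, 2020.
- A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 2024.
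- T. Mei. Notes on matrix valued paraproducts. *Indiana Univ. Math. J.*, 2006.
- F. Nazarov, G. Pisier, S. Treil and A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *J. Reine Angew. Math.* 542, 2002.
- F. Nazarov, S. Treil and A. Volberg. Counterexample to the infinite-dimensional Carleson embedding theorem. *C. R. Acad. Sci. Paris* 325, 1997.
- J. Thunberg and G. Sidorenko. Projection-based discrete-time consensus on the unit sphere. arXiv:2601.11439, 2026.
- R. Tron, B. Afsari and R. Vidal. Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Automat. Control*, 2013.

## A Spectral estimates

Notation introduced in an appendix is local to it, except in identity (9).

### A.1 Proof of Lemma 3.1

For $s\ge\lambda$, the function $\mathcal B(x,N)=x^\top(sI+N)^{-1}x$ is jointly convex on $N\succeq0$. At a fixed node and time, put $A=sI+N$ and $v=A^{-1}x$. Then $x+\Lambda g=(A+\Lambda)v+\Lambda(g-v)$. Since $A\succeq\Lambda$, we have $\Lambda(A+\Lambda)^{-1}\Lambda\preceq\Lambda/2$. Hence

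$$\begin{aligned}\mathcal B(x+\Lambda g,N+\Lambda)-\mathcal B(x,N)&\le-v^\top\Lambda v+2v^\top\Lambda g+\tfrac12(g-v)^\top\Lambda(g-v)\\&\le-\tfrac14v^\top\Lambda v+\tfrac32g^\top\Lambda g.\end{aligned}$$

Consider $\sum_j\pi_{j,t}\mathcal B(x_{j,t},N_{j,t})$, which starts at no more than $a^2/s$. By Jensen's inequality, mixing does not increase it. For $t+1<T$, adding $z_t$ increases it by at most $2a\max_j|z_{j,t}|/s$, by convexity at $x_{j,t+1}$. Summing over $t<T$ and using $\mathcal B\ge0$ gives $\frac14\|v\|_\Lambda^2\le3a^2/s+\frac32\|g\|_\Lambda^2$. Therefore

$$\|s(sI+N)^{-1}x\|_\Lambda\le\sqrt{12s}\,a+\sqrt6\,s\|g\|_\Lambda.\tag{5}$$

We extrapolate (5) to $s=\infty$. Let $m=\lceil\log_4(2r)\rceil$, $\theta_j=(2j-1)\pi/(4m)$ and $h_j=\sin^2\theta_j$ for $1\le j\le m$. The $h_j$ are the zeros of the degree-$m$ polynomial $q$ defined by $q(\sin^2\theta)=\cos2m\theta$. The Lagrange weights at zero are $a_j=-q(0)/(h_jq'(h_j))$, and

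$$|a_j|=\frac{\cot\theta_j}m\le\frac2j,\qquad h_j\ge\frac{j^2}{4m^2}.$$

The interpolation error for $h\mapsto(1+hy)^{-1}$ at $h=0$ is

$$1-\sum_j\frac{a_j}{1+h_jy}=\prod_j\frac{h_jy}{1+h_jy}\in[0,2^{-m}]\qquad(0\le y\le1).$$

Substitute $y=N/\lambda$ and put $s_j=\lambda/h_j\in[\lambda,4m^2\lambda/j^2]$. At every node and time,

$$x=\sum_ja_js_j(s_jI+N)^{-1}x+x',\qquad|x'|\le2^{-m}a.$$

Because $\sum_{j,t}\pi_{j,t}\Lambda_{j,t}=N_{i,T}\preceq\lambda I$, we have $\|x'\|_\Lambda^2\le4^{-m}a^2r\lambda\le a^2\lambda$. Now (5) yields

$$\|x\|_\Lambda\le a\sqrt\lambda+C\sum_j\Big(\frac{m\sqrt\lambda\,a}{j^2}+\frac{m^2\lambda}{j^3}\|g\|_\Lambda\Big),$$

which proves the lemma. ∎

### A.2 Proof of Theorem 3.2

Let $\varepsilon_t=(\max_i\|X_{i,t}\|-1)_+$. On singular values, $\phi$ acts as $y\mapsto y(4-y^2)/3$. For $\varepsilon\le1$, this maps $[0,1+\varepsilon]$ into $[0,1+\varepsilon/3]$. Thus $\varepsilon_{t+1}\le\varepsilon_t/3+\max_i\|Z_{i,t}\|$, and $\sum_t\varepsilon_t\le3\beta/2$.

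Let $\Lambda_{i,t}$ be the positive part of $E_{i,t}/3$. The negative part contributes at most $2\varepsilon_t$ to $\phi(X_{i,t})$, and we move it into the perturbation:

$$X_{t+1}=W_t(X_t+X_t\Lambda_t)+Z_t',\qquad\sum_t\max_i\|Z'_{i,t}\|\le4\beta.$$

Define $N_t$ as in Lemma 3.1. Then $U_t:=X_t-Q$ decomposes nodewise as

$$U_t=A_t+QN_t+R_t,\qquad A_{t+1}=W_tA_t+Z_t',\qquad R_{t+1}=W_t(R_t+U_t\Lambda_t),\tag{6}$$

with $A_0=U_0$ and $R_0=0$. Since $2\,\mathrm{sym}(Q^\top U)=-E-U^\top U$, at every node we have

$$\|A_t\|\le\sqrt\beta+4\beta,\qquad\|\mathrm{sym}(Q^\top A_t)\|\le5\beta.$$

We claim that $\|R_t\|\le\beta$ at all nodes and times. Suppose this holds for $t<T$. Then $\mathrm{sym}(Q^\top U_t)$ is within $6\beta$ of $N_t\succeq0$. Also $\mathrm{sym}(Q^\top U_t)\preceq\varepsilon_tI\preceq2\beta I$. For $t<T$, these facts give

$$N_t\preceq8\beta I,\qquad\|U_t\|\le2\sqrt\beta,\qquad E_t\preceq12\beta I,\qquad\Lambda_t\preceq4\beta I.\tag{7}$$

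Fix a node $i$ and unit vectors $u\in\mathbb R^p$, $v\in\mathbb R^r$. Apply Lemma 3.1 with $x=U^\top u$, $g=x+Q^\top u$, $\lambda=12\beta$ and $a=2\sqrt\beta$. A constant vector of length at most one has $\Lambda$-norm at most $\sqrt\lambda$, so

$$\|x\|_\Lambda\le C\ell\beta+C\ell^2\beta\big(\|x\|_\Lambda+\sqrt{12\beta}\big).$$

For small $c_0$ this implies $\|x\|_\Lambda\le C\ell\beta$. By Cauchy–Schwarz,

$$|u^\top R_{i,T}v|=\Big|\sum_{t<T}\sum_j\pi_{j,t}\,x_{j,t}^\top\Lambda_{j,t}v\Big|\le C\ell\beta^{3/2}\le\beta.\tag{8}$$

This proves the claim. The deviation from linear gossip consists of the accumulated $Z'$, the term $QN_t$ and the term $R_t$. By (6)–(8), it is at most $4\beta+8\beta+\beta$. ∎

### A.3 Proof of Theorem 3.3

Direct expansion gives $I-\phi(X)^\top\phi(X)=\psi(I-X^\top X)$, where $\psi(y)=y/3+5y^2/9+y^3/9$. For $|y|\le1/4$, we have $0\le\psi(y)/y\le1/2$. With $Y_i=(W_t\Phi(\mathbf X_t))_i$, put

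$$V_{i,t}=\sum_j(W_t)_{ij}\,(\phi(X_{j,t})-Y_i)^\top(\phi(X_{j,t})-Y_i)\succeq0.$$

Whenever $e_t\le1/4$,

$$E_{i,t+1}=\sum_j(W_t)_{ij}\,\psi(E_{j,t})+V_{i,t}+\Xi_{i,t},\qquad\|\Xi_{i,t}\|\le3\zeta.\tag{9}$$

Since $\|V_{i,t}\|\le C\omega_t^2$, it follows that

$$e_{t+1}\le e_t/2+C\omega_t^2+3\zeta.\tag{10}$$

Suppose $\beta_t:=2\omega_t^2+2e_t+\tau\zeta\le c_0/\ell^2$. Apply Theorem 3.2 for $\tau$ steps from time $t$, with center $P_{\mathrm{St}}(X_{1,t})$, which is within $e_t$ of $X_{1,t}$. Linear gossip reduces the diameter by a factor of eight in $\tau$ steps. Thus

$$\omega_{t+j}\le\omega_t+26\beta_t\quad(j\le\tau),\qquad\omega_{t+\tau}\le\omega_t/8+26\beta_t,$$

and (10) applies throughout this interval. Since $\tau\ge3$, the quantity $\Psi_t=\omega_t+208e_t$ satisfies

$$\Psi_{t+\tau}\le\tfrac38\Psi_t+C\Psi_t^2+C\tau\zeta.$$

We have $\Psi_0\le C\delta$. For small $c$, induction over the intervals gives $\Psi_{j\tau}\le2^{-j}\Psi_0+C\tau\zeta$. The condition on $\beta_t$ persists, because $\omega_t\le C(\delta+\tau\zeta)$ and (10) then gives $e_t\le e_0+C(\delta^2+\tau\zeta)$. The estimates inside each interval extend the bound to all $t$.

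If $\zeta=0$, the increments of each node are at most $C(\omega_t+e_t)$ and are summable. The nodes therefore have a common feasible limit, which Theorem 3.2 locates. ∎

## B Construction of the obstruction

We build a block that rotates the phase of one distinguished column by an angle of order $\eta^2$, where $\eta\asymp1/\log m$, although its coupling to that column is only $O(\eta^2)$. Across copies of the block, the angles add while the couplings add in squares. Of order $\eta^{-2}$ copies therefore reverse the column with total coupling $O(\eta)$.

### B.1 A calculus for triangular matrices

Let $S$ be the $m\times m$ lower shift, and put

$$\eta=\Big(\sum_{k=1}^m\frac1k\Big)^{-1},\qquad N=\eta\sum_{k\ge1}\frac{S^k}k,\qquad D=N^\top-N,\qquad\chi=\mathbf 1/\sqrt m.$$

Let $\|A\|_+$ be the spectral norm of the matrix of absolute values of the entries of $A$. This norm is submultiplicative, dominates $\|A\|$, and does not increase when entries are set to zero. We write $A\equiv B$ if $\|A-B\|_+=O(\eta^2)$. Other matrix $O(\cdot)$ terms refer to the spectral norm. Note that $\|D\|_+\le2$.

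Call a smooth matrix-valued function $f$ on $\mathbb R$ *admissible* if it equals $f(0)$ outside $[0,2]$. Write $f(s)-f(0)=\int\hat f(t)e^{\mathrm its}dt$, and define

$$f[N]=f(0)\otimes I+\int_{|t|\le1/\eta}\hat f(t)\otimes(e^{\mathrm itN}-I)\,dt.$$

Define $f[N^\top]$ in the same way. We view these as $m\times m$ block matrices, with $D$ acting on the block index. The pointwise adjoint of $f$ is $f^*$.

**Lemma B.1.** For fixed admissible $f,g$ and a fixed vector $v$:

(a) $f[N]$ is block lower triangular with diagonal blocks $f(0)$. Its $(j,k)$ block is $O(\eta/(j-k))$ for $j>k$. Moreover, $\|f[N]\|_+=O(1)$ and $f[N]^*=f^*[N^\top]$.

(b) $f[N]g[N]\equiv(fg)[N]$, and likewise for $N^\top$.

(c) $\|D\|\le\pi\eta$, $\;Df[N^\top]\equiv f[N]D$, and $f[N^\top]\equiv f[N]+f'[N]D$.

(d) $f[N](v\otimes\chi)=f(1)v\otimes\chi+O(\eta)$, and likewise for $N^\top$.

*Proof.* The coefficient of $S^k$ in $e^{\mathrm itN}=(I-S)^{-\mathrm it\eta}$ is $\frac{\mathrm it\eta}k\prod_{j=1}^{k-1}(1+\mathrm it\eta/j)$. For $|t|\le2/\eta$, its modulus is at most $7|t|\eta/k$, so

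$$\|e^{\mathrm itN}\|_+\le1+7|t|.\tag{11}$$

Rapid decay of $\hat f$ now gives (a). Since $\int\hat f=0$, the term $-I$ in the definition can be dropped modulo $\equiv$.

For (b), we may assume $f(0)=0$ and $g(0)=0$. Both sides then integrate $\hat f(t)\hat g(t')\otimes e^{\mathrm i(t+t')N}$, over $\{|t|,|t'|\le1/\eta\}$ and $\{|t+t'|\le1/\eta\}$ respectively. Where these sets differ, $\max\{|t|,|t'|\}\ge1/(2\eta)$ and $|t+t'|\le2/\eta$. The difference is negligible by (11) and rapid decay.

For (c), Hilbert's inequalities state that the matrices $(1/(j-k))_{j\ne k}$ and $\mathsf H=(1/(j+k-1))_{j,k\ge1}$ have norm at most $\pi$. The first gives $\|D\|\le\pi\eta$. Next,

$$DN^\top-ND=D^2+N^\top N-NN^\top.$$

Suppose the inner index in these products ranged over all of $\mathbb Z$. The commutator would then vanish, and $D^2$ would have diagonal entries $-\pi^2\eta^2/3$ and off-diagonal entries $-2\eta^2/(j-k)^2$. In each product, the omitted indices on either side contribute at most $\eta^2$ times a section of $\mathsf H^2$, entrywise and up to reversing the order of the indices. Hence $DN^\top-ND\equiv0$. Duhamel's formula gives

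$$De^{\mathrm itN^\top}-e^{\mathrm itN}D=\mathrm i\int_0^te^{\mathrm i(t-u)N}(DN^\top-ND)e^{\mathrm iuN^\top}du,$$

$$e^{\mathrm itN^\top}-e^{\mathrm itN}=\mathrm i\int_0^te^{\mathrm i(t-u)N}De^{\mathrm iuN^\top}du.$$

In $\|\cdot\|_+$, the first expression is $O((1+|t|)^3\eta^2)$. Consequently the second equals $\mathrm ite^{\mathrm itN}D$ up to $O((1+|t|)^5\eta^2)$. Integrating against $\hat f$ proves (c).

Finally, $0\le1-(N\mathbf 1)_j\le\eta(1+\log(m/j))$, so $|N\chi-\chi|\le\sqrt5\,\eta$. Duhamel's formula gives $|e^{\mathrm itN}\chi-e^{\mathrm it}\chi|=O((1+|t|)^2\eta)$. This proves (d) for $N$, and (c) transfers it to $N^\top$. ∎

### B.2 A resonant curve

Let $\mathbf e=(1,0,0)^\top$.

**Lemma B.2.** There is a smooth $x:\mathbb R\to\mathbb C^3$, supported in $[0,2]$, such that

$$a(s)=\int_0^sx'x^*,\qquad H=I-2a$$

are admissible and have the following properties.

1. $H(s)$ is invertible for all $s$.
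2. The scalar function $\vartheta=(\mathbf e-x)^*H^{-1}x'$ is real.
3. $x_1(1)=1$ and $H_{11}(1)=-\mathrm i\nu$ for some $\nu>0$.

*Proof.* Properties 1 and 2 are invariant under reparametrization. We join three arcs. The first two are real, so property 2 is automatic on them.

First take $x=(s,s-s^2,0)^\top$ for $0\le s\le1$. Integration gives

$$\det H=1-s^2-s^2(1-s)^2+s^6/9>0.$$

Next take $x=(1,0,s)^\top$ for $0\le s\le1/2$. Along this arc,

$$H=\begin{pmatrix}0&-1/3&0\\1/3&1&0\\-2s&0&1-s^2\end{pmatrix}$$

is invertible. At its end, the row vector $w=(\mathbf e-x)^*H^{-1}$ has $w_3=-2/3$.

Finally, for $0\le s\le2\pi$, set $x_1=1+\varepsilon(e^{\mathrm is}-1)$ and $x_2=0$, and solve

$$x_3'=-w_1x_1'/w_3,\qquad H'=-2x'x^*.$$

The right sides are $O(\varepsilon)$. For a small fixed $\varepsilon>0$, the solution therefore exists on the whole interval with $H$ invertible and $w_3\ne0$. On this arc $\vartheta=wx'=0$. At its end, $x_1=1$ and $H_{11}=-2\oint\bar x_1\,dx_1=-4\pi\mathrm i\varepsilon^2$.

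Parametrize the concatenation smoothly by $[0,1]$, pausing at the ends and at the junctions. Then retrace it on $[1,2]$, which returns $x$ and $a$ to zero. ∎

### B.3 One block

Suppose $X$ has orthonormal columns, and let $\iota$ negate a set of rows and one column. Let $\rho$ be the submatrix in those rows and all other columns. Assume that $\|\rho\|<1$ and that the chosen column is nonzero in the chosen rows. Then $P_{\mathrm{St}}(X+\iota X)$ is block diagonal. One block is the normalized intersection of the chosen rows and column. The other is obtained by deleting them from $X$ and multiplying on the right by $(I-\rho^*\rho)^{-1/2}$. We call this operation a *deletion*.

Our block has columns $0,1,\dots,m$ and row groups $1,\dots,m$, each with three rows. We will delete group $k$ together with column $k$, in the order $k=m,\dots,1$. We prescribe the rows at the moment of their deletion and work backwards.

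Let $\kappa>0$ be a constant chosen below, and assume $\kappa\eta\le1$. With $x$ and $H$ from Lemma B.2, set

$$q=(1-\kappa\eta^2)\mathbf e,\qquad\mu=(I-qx^*)H^{-1},\qquad y=q-2\mu x,\qquad v=\eta\,H(1)\mathbf e\otimes\chi.$$

The functions $\mu$ and $y$ are affine in $q$, so the implied constants in this subsection do not depend on $\kappa$. Define

$$R=\big[\,v\mid x[N]\,\big],\qquad Y=\big[\,0\mid y[N^\top]\,\big].$$

The row group $R_k$ is supported on columns $<k$ and has norm $O(\eta)$. The group $Y_k$ is supported on columns $\ge k$ and has entry $q$ in column $k$. Put

$$T_k=(I-4R_k^*R_k)^{-1/2},\qquad V_j=(2R_j+Y_j)T_{j+1}^{-1}\cdots T_m^{-1}.\tag{12}$$

Write the matrix with row groups $V_j$ as $V=[\,z\mid V_c\,]$. Let $\Gamma$ be the $(0,0)$ entry of $T_m\cdots T_1$.

**Lemma B.3.** For large $m$,

$$|z|=O(\eta^2),\qquad V_c=\mathbf e\otimes I+O(\eta),\qquad I-V_c^*V_c=2\kappa\eta^2I+O(\eta^2),$$

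$$\Gamma=1+2\mathrm i\nu\eta^2+O(\eta^3).$$

*Proof.* Let $G_k=(I-4R_kR_k^*)^{1/2}$, $A_k=(I+G_k)/2$ and $B_k=A_kG_k$. Then

$$T_k^{-1}=I-2R_k^*A_k^{-1}R_k,\qquad T_k=I+2R_k^*B_k^{-1}R_k.$$

The block diagonal matrices $A$ and $B$ with these blocks satisfy $A\equiv I\equiv B$.

Let $\mathcal L$ be the strictly lower block triangular part of $RR^*$. Since $a+a^*=xx^*$ and $\|vv^*\|_+=O(\eta^2)$, Lemma B.1 gives

$$RR^*\equiv(xx^*)[N]+(x\,x'^*)[N]D\equiv a[N]+a^*[N^\top].$$

Taking triangular parts, we obtain

$$\mathcal L\equiv a[N].\tag{13}$$

Expanding (12) one factor at a time gives $V=Y+2MR$. Here $M$ is block upper triangular with identity diagonal, and

$$M_{jk}A_k=-\Big(Y_j+2\sum_{j\le l<k}M_{jl}R_l\Big)R_k^*\qquad(k>j).$$

Because $YR^*$ is strictly upper triangular, this says

$$M\Sigma=A-YR^*,\qquad\Sigma:=A+2\mathcal L^*.$$

We have $\Sigma+\Sigma^*=2A+2RR^*-2\,\mathrm{diag}(R_kR_k^*)\succeq I$, so $\|\Sigma^{-1}\|\le2$. By (13) and Lemma B.1(b),

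$$\Sigma\equiv(H+2xx^*)[N^\top],\qquad A-YR^*\equiv(I-yx^*)[N^\top].$$

The definitions give $\mu(H+2xx^*)=I-yx^*$. Therefore

$$M=\mu[N^\top]+O(\eta^2).\tag{14}$$

Since $x_1(1)=1$, we have $\mu(1)H(1)\mathbf e=\mathbf e-q=O(\eta)$. This is the resonance. By Lemma B.1(d), it implies $z=2Mv=O(\eta^2)$.

Next, (14) and $x[N]\equiv x[N^\top]-x'[N]D$ give

$$V_c=y[N^\top]+2Mx[N]=q\otimes I-2(\mu x')[N]D+O(\eta^2).$$

The function $q^*\mu x'$ differs from $\vartheta$ by a combination of two fixed admissible functions with $O(\eta)$ coefficients. As $\vartheta$ is real and $D^\top=-D$,

$$V_c^*V_c=|q|^2I-2\big(\vartheta[N]D-D\vartheta[N^\top]\big)+O(\eta^2)=|q|^2I+O(\eta^2),$$

where the last step is Lemma B.1(c). This proves both claims about $V_c$.

Finally, row $0$ of $T_m\cdots T_1$ equals row $0$ of $I$ plus $2\sum_kc_kR_k$, where

$$c_kB_k=v_k^*+2\sum_{l>k}c_lR_lR_k^*.$$

Thus $\Gamma=1+2v^*(B-2\mathcal L)^{-1}v$. By (13), $B-2\mathcal L\equiv H[N]$, so its inverse is $H^{-1}[N]+O(\eta^2)$. Lemma B.1(d) now gives $\Gamma=1+2\eta^2\,\overline{H_{11}(1)}+O(\eta^3)$. ∎

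### B.4 Proof of Lemma 3.4

Let $J=\lceil\pi/(2\nu\eta^2)\rceil$. Then $\Gamma^J=-1+O(\eta)$, and $|\Gamma|^{-j}=1+O(\eta)$ for $j\le J$.

Take $J$ copies of the block. They share column $0$ and have otherwise disjoint rows and columns. In copy $j$, replace $z$ by $\Gamma^{1-j}z$. Together the copies form a matrix $[\,\mathbf z\mid Z\,]$ with $Z=\mathrm{diag}(V_c,\dots,V_c)$ and $|\mathbf z|\le C\eta$, where $C$ is independent of $\kappa$. With $t=(9/25-|\mathbf z|^2)^{1/2}$, append rows to obtain

$$X=\begin{pmatrix}\mathbf z&Z\\4/5&0\\t&-\mathbf z^*Z/t\\0&G^{1/2}\end{pmatrix},\qquad G=I-Z^*Z-\frac{Z^*\mathbf z\mathbf z^*Z}{t^2},\qquad Q=\begin{pmatrix}0&\mathbf e\otimes I\\4/5&0\\3/5&0\\0&0\end{pmatrix}.$$

Lemma B.3 gives $G=2\kappa\eta^2I+O(\eta^2)$. Fix $\kappa$ large enough that $G\succeq0$ for all large $m$. Then $X^*X=I$ exactly, $\|X-Q\|=O(\eta)$, and the number of rows is $4Jm+2=O(m\log^2m)$.

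The first $Jm$ symmetries are the sign changes that define the deletions. We take them copy by copy, in the order $k=m,\dots,1$ within each copy. The next symmetry multiplies the appended rows by $2q_0q_0^\top-I$, where $q_0$ is restricted to those rows. The last is complex conjugation.

These involutions commute and fix $Q$. In any common fixed point, column $0$ vanishes on all row groups and is a real multiple of $q_0$. This proves claims 1 and 2.

Consider the first copy. Each $T_k$ acts only on columns $<k$, so it commutes with discarding columns $\ge k$. By (12) and induction, when group $k$ is deleted it has entry $q\ne0$ in column $k$ and entries $2R_k$ in the other remaining columns. The deletion is therefore well defined, and it multiplies the remaining rows by $T_k$.

After all $m$ deletions, every row that initially vanished on columns $1,\dots,m$ of this copy has its entry in column $0$ multiplied by $\Gamma$. Its other remaining entries are unchanged. The second copy has thus become $[\,z\mid V_c\,]$, and the argument repeats.

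After all copies, column $0$ is a unit vector $u$ supported on the appended rows, and all other columns vanish on those rows. The first appended entry of $u$ is $\frac45\Gamma^J=-\frac45+O(\eta)$. The second therefore has modulus at most $\frac35+O(\eta)$. Hence

$$\mathrm{Re}\,(q_0^\top u)\le-\tfrac{16}{25}+\tfrac9{25}+O(\eta)<0.$$

The last two midpoints send $u$ first to $q_0\,(q_0^\top u)/|q_0^\top u|$ and then to $-q_0$. ∎

### B.5 Proof of Lemma 3.5

Implied constants in this proof may depend on $W$, $p$ and $r$. Put $F=W\Phi$. We use Theorem 3.2 of Li and Hu (2026): there are $\rho<1$ and $R>0$ such that $d(F(\mathbf X))\le\rho\,d(\mathbf X)$ whenever $d(\mathbf X)\le R$.

The coupled update is $\mathbf X_{t+1}=F(\mathbf X_t)+w(F(\mathbf Y_t)-F(\mathbf X_t))$, and symmetrically for $\mathbf Y$. By continuity, there are times $t_w$ at which the state tends to $(\mathbf 1\otimes A,\mathbf 1\otimes B)$ as $w\to0$. Restart the clock at $t_w$. Then $\varepsilon_t=d(\mathbf X_t)+d(\mathbf Y_t)$ satisfies $\varepsilon_t\le\rho^t\varepsilon_0+O(w)$, with $\varepsilon_0\to0$.

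We have $\frac1n\sum_i\phi(X_{i,t})=\phi(\widehat X_t)+O(\varepsilon_t^2)$, and $\phi(\widehat X_t)$ has polar factor $\bar X_t$. The derivative of $P_{\mathrm{St}}$ at a feasible point is the tangent projection. Thus

$$\bar X_{t+1}=\bar X_t+wP_{\bar X_t}\bar Y_t+O(\varepsilon_t^2+w^2),$$

and symmetrically for $\bar Y_t$. For fixed $T$, the errors sum to $o(1)$ over $T/w$ steps. By Grönwall's inequality, the pair converges on the rescaled interval $[0,T]$ to the solution of $\dot A=P_AB$, $\dot B=P_BA$.

Let $M=(A+B)/2$ and $U=(A-B)/2$ at time zero. Then $\mathrm{sym}(M^\top U)=0$ and $M^\top M+U^\top U=I$. The solution is

$$A(s),B(s)=(M\pm e^{-2s}U)(M^\top M+e^{-4s}U^\top U)^{-1/2}.$$

Indeed, these curves are feasible, and $\dot A$ equals $B-A$ plus $A$ times a symmetric matrix. Both curves tend to $P_{\mathrm{St}}(M)$.

Taking $T$ large and then $w$ small brings all nodes arbitrarily close to $P_{\mathrm{St}}(M)$. Theorem 3.3 with $\zeta=0$ completes the proof, since its radius and its bound on the limit do not depend on $w$. ∎

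### B.6 Proof of Theorem 3.6

Take $m=\lfloor\sqrt{r'}\rfloor$ in Lemma 3.4. Pass to real matrices, then add an identity block and zero rows to reach size $p\times r$. This is possible for large $r'$, and the iteration preserves this form.

Index the nodes by $v\in\{0,1\}^h$, and give node $v$ the matrix $\iota_1^{v_1}\cdots\iota_h^{v_h}X$. Apply Lemma 3.5 one coordinate at a time. By induction, for each $j$ there is a tensor product of $j$ two-node weight matrices on which the scheme converges to a consensus value arbitrarily close to $X^{(j)}$. Each such product satisfies Assumption 2.3. Fix one for $j=h$ whose limit is within distance one of $X^{(h)}$.

These weights are invariant under flipping any coordinate of $v$. Flipping coordinate $j$ therefore corresponds to applying $\iota_j$ at all times, so any consensus limit is fixed by every $\iota_j$. By claims 2 and 3 of Lemma 3.4, the limit has first column $-q_0$. This proves part 1.

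On the same network, replace $X$ by $X(s)=P_{\mathrm{St}}((1-s)Q+sX)$ for $0\le s\le1$. These matrices are within $C/\log r'$ of $Q$. Let $I_\pm$ be the set of $s$ for which the scheme converges to a point of $\mathcal C$ with first column $\pm q_0$. By the symmetry above, no other limit in $\mathcal C$ is possible.

The sets $I_\pm$ are disjoint, and they are open by continuity and Theorem 3.3. Also $0\in I_+$ and $1\in I_-$. Hence some $s$ lies in neither set. For this $s$ we have $\inf_td(\mathbf X_t)>0$, since otherwise Theorem 3.3 would give convergence to a point of $\mathcal C$. ∎

## C Stochastic recursion and rate proofs

Put $\epsilon=\alpha L\tau\le c/\ell^2$. In $\mathcal T$ we have $\|S_{i,k}\|\le3L$. Apply Theorem 3.3 up to each time in turn, with $\delta=e_0=0$ and $\zeta=3\alpha L$. Almost surely, the iterates remain in $\mathcal T$ and

$$\|X_{i,k}-\bar X_k\|+\|E_{i,k}\|\le C\epsilon.\tag{15}$$

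We abbreviate

$$\mathcal D(\mathbf X)=\frac1n\sum_i\|X_i-\widehat X\|_F^2,\qquad D_k=\mathcal D(\mathbf X_k),\qquad\nu_k=\|\widehat X_k-\bar X_k\|_F,$$

$$d_k^2=D_k+\nu_k^2=d(\mathbf X_k)^2/n,\qquad g_k=\|\mathrm{grad}f(\bar X_k)\|_F.$$

Let $\mathbb E_k$ denote expectation given the past, and write $[a]=K^{-1}\sum_{k<K}\mathbb Ea_k$ for a scalar sequence $a$. To estimate a difference of matrix products, we change one factor at a time, measuring that factor in Frobenius norm and the others in spectral norm.

In this way, $X\mapsto P_X\nabla f_i(X)$ is $CL$-Lipschitz on $\mathcal T$. Hence $\mathbf G_k=\mathbb E_k\mathbf S_k$ satisfies

$$\mathcal D(\mathbf G_k)\le2\xi^2+CL^2d_k^2,\qquad\|\widehat G_k-\mathrm{grad}f(\bar X_k)\|_F\le CLd_k.\tag{16}$$

Independence across nodes gives

$$\mathbb E_k\|\widehat S_k\|_F^2\le2g_k^2+CL^2d_k^2+\frac{\sigma^2}{nb}.\tag{17}$$

### C.1 The feasibility residual

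With $V_{i,k}$ from (9), define $B_0=0$ and $B_{k+1}=\frac12WB_k+V_k$. Put $\kappa=6\zeta$. Then

$$-\kappa I\preceq E_{i,k}\preceq B_{i,k}+2\kappa I.\tag{18}$$

This follows from (9) by induction, because $E\succeq-\kappa I$ and $\|E\|\le1/4$ imply $-\frac\kappa2I\preceq\psi(E)\preceq\frac12(E+\kappa I)$.

Let $u_k=\frac1n\sum_i\mathrm{tr}B_{i,k}$, $v_k=\frac1n\sum_i\mathrm{tr}V_{i,k}$ and $D_k'=\mathcal D(\Phi(\mathbf X_k))$. Double stochasticity gives

$$u_{k+1}=\tfrac12u_k+v_k,\qquad v_k=D_k'-\mathcal D(W\Phi(\mathbf X_k))\ge(1-\sigma_2^2)D_k'\ge D_k'/\tau.\tag{19}$$

In particular, $[u]\le2[v]$.

### C.2 The disagreement recursion

Omit the time index, and let $U=X_i-X_j$ and $M=(X_i+X_j)/2$. Then $\phi(X_i)-\phi(X_j)=U+\mathcal PU-\mathcal MU$, where

$$\mathcal PU=\tfrac16U(E_i+E_j+2\kappa I),\qquad\mathcal MU=\tfrac\kappa3U+\tfrac23M\,\mathrm{sym}(M^\top U).$$

Both operators are positive semidefinite contractions for the Frobenius inner product. Using (15) and (18), we get

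$$\|\phi(X_i)-\phi(X_j)\|_F^2\le\|U\|_F^2+4\langle U,\mathcal PU\rangle\le(1+4\kappa)\|U\|_F^2+C\epsilon^2\,\mathrm{tr}(B_i+B_j).$$

Averaging over pairs gives

$$D_k'\le D_k+C\alpha Ld_k^2+C\epsilon^2u_k.\tag{20}$$

Young's inequality with parameter $1/(2\tau)$, together with (16) and (19), gives

$$\begin{aligned}\mathbb E_kD_{k+1}&\le\big(1+\tfrac1{2\tau}\big)(D_k'-v_k)+(1+2\tau)\alpha^2\mathcal D(\mathbf G_k)+\alpha^2\sigma^2/b\\&\le D_k'-\tfrac12v_k+C\alpha^2s^2+C\alpha Ld_k^2.\end{aligned}\tag{21}$$

Insert (20) into (21) and sum. Since $D_0=0$, $[u]\le2[v]$ and $\epsilon$ is small, we obtain $[u]+[v]\le C\alpha^2s^2+C\alpha L[d^2]$. Using $D_k'\le\tau v_k$ in (21) then yields

$$[D]+\tau[u]\le C\tau\alpha^2s^2+C\epsilon[d^2].\tag{22}$$

It remains to control $\nu_{k+1}$, which is the distance from $\widehat X_{k+1}=\frac1n\sum_i\phi(X_{i,k})-\alpha\widehat S_k$ to the manifold. We use four estimates in Frobenius norm.

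- Expanding the cubic about $\widehat X_k$ shows that $\frac1n\sum_i\phi(X_{i,k})$ is within $C\epsilon d_k$ of $\phi(\widehat X_k)$.
- The matrix $\phi(\widehat X_k)$ is within $\nu_k/2$ of $\bar X_k$.
- The normal part of $\widehat S_k$ at $\bar X_k$ is at most $CLd_k$, because $\|(P_{X_{i,k}}-P_{\bar X_k})g_{i,k}\|_F\le CL\|X_{i,k}-\bar X_k\|_F$.
- For $T=P_{\bar X_k}\widehat S_k$, the matrix $\bar X_k-\alpha T$ is within $\alpha^2\|T^\top T\|_F\le C\alpha^2L\|\widehat S_k\|_F$ of the manifold.

Thus $\nu_{k+1}\le\frac12\nu_k+C\epsilon d_k+C\alpha^2L\|\widehat S_k\|_F$. Square this inequality, sum over $k$, and apply (17). Adding (22) and absorbing the small multiples of $[d^2]$ gives

$$[d^2]+\tau[u]\le C\tau\alpha^2s^2+C\alpha^4L^2[g^2].\tag{23}$$

### C.3 One-step descent and the rates

Let $h=f\circ P_{\mathrm{St}}$. On $\mathcal T$,

$$P_{\mathrm{St}}(X)=X\sum_{j\ge0}\binom{2j}j4^{-j}(I-X^\top X)^j.$$

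The $j$th term contributes $O(j+1)$ products to $\nabla h(X)$. Each product contains one factor $\nabla f(P_{\mathrm{St}}(X))$ and at most two factors $X$, possibly transposed, together with $j$ or $j-1$ factors $I-X^\top X$. The latter have norm at most $1/2$, so the termwise bounds are summable. It follows that $\|\nabla h\|\le CL$ and that $\nabla h$ is $CL$-Lipschitz in Frobenius norm on $\mathcal T$. At feasible points, $\nabla h=\mathrm{grad}f$.

Write $\widehat X_{k+1}=Y+J-\alpha\widehat S_k$, where

$$Y=\widehat X_k+\frac1{3n}\sum_i\bar X_kE_{i,k},\qquad J=\frac1{3n}\sum_i(X_{i,k}-\bar X_k)E_{i,k}.$$

The matrix $Y$ equals $\bar X_k$ times a symmetric positive definite matrix, so $h(Y)=f(\bar X_k)$. Also $\|Y-\bar X_k\|_F\le Cd_k$, so $\nabla h(Y)$ is within $CLd_k$ of $\mathrm{grad}f(\bar X_k)$.

By (18), the positive part of $E_{i,k}-2\kappa I$ has trace at most $\mathrm{tr}B_{i,k}$, and the rest of $E_{i,k}$ has norm at most $2\kappa$. Accordingly, $J=J_1+J_2$ with

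$$\|J_1\|_F^2\le\|J_1\|_*\le C\epsilon u_k,\qquad\|J_2\|_F\le C\alpha Ld_k,$$

where $\|\cdot\|_*$ is the nuclear norm.

By (15), the segment from $Y$ to $\widehat X_{k+1}$ lies in $\mathcal T$. Apply the smoothness inequality for $h$ along this segment. Bound $\langle\nabla h(Y),J_1\rangle$ by $CL\|J_1\|_*$, and use (16), (17) and Young's inequality for the other terms. The result is

$$\mathbb E_kf(\bar X_{k+1})\le f(\bar X_k)-\frac\alpha2g_k^2+C\alpha L^2\big(d_k^2+\tau u_k\big)+\frac{CL\alpha^2\sigma^2}{nb}.$$

Summing over $k<K$ gives

$$[g^2]\le\frac{2\Delta}{\alpha K}+\frac{CL\alpha\sigma^2}{nb}+CL^2\big([d^2]+\tau[u]\big).$$

Insert (23) and absorb $C(\alpha L)^4[g^2]$. This bounds $[g^2]$ by the right side of (4), and (23) then gives the same bound for $L^2[d^2]$. Theorem 3.8 follows, and substituting the stated stepsize proves Corollary 3.9. ∎
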